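# The Localization Length of Random Band Matrices with Preferential Basis in the Perturbative Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the localization length $\xi$, defined by the typical decay of the Green's function, for a Gaussian band matrix of width $b$ with elements of size $b^{-1/2}$, superimposed on a random diagonal of size $W$. We assume $W\gg\sqrt b$ and $\ln W\ll b$, a monotone profile of finite range with exponent $\alpha\ge0$ at its border, and an energy near which the density of the diagonal elements is positive and Lipschitz. We prove that $b/\xi=\ell+(1+\alpha)\ln\ell-\kappa_\alpha+o(1)$. Here $\ell$ is $\ln(W/\sqrt b)$ plus an explicit constant, and $\kappa_\alpha$ is the free energy of a directed polymer with stable weights. Consequently the $\sigma$ model formula of Frahm and Müller-Groeling cannot be extended from $W\ll\sqrt b$ to $W=O(\sqrt b)$, and their perturbative estimate of $b/\xi$ misses a diverging term. In this regime, breaking time reversal symmetry lowers $b/\xi$ by $\frac12\ln(\pi^2/8)+o(1)$.

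---

Random band matrices (RBM) are a standard model of localization in quasi one-dimensional systems. The scale $\xi\sim b^2$ derived by Fyodorov and Mirlin [1] is now supported by rigorous bounds from both sides [2,3]. RBM with a preferential basis (PB), that is, with an additional large random diagonal, entered the subject through Shepelyansky's work on two interacting particles [4,5]. Frahm and Müller-Groeling [6], and independently Fyodorov and Mirlin [7], mapped them onto a $\sigma$ model and obtained $\xi\sim b^2/W^2$ for $1\ll W\ll\sqrt b$. For $W\gg\sqrt b$ there is only the estimate $\xi\sim2b/\ln(W^2/b)$ [4,6].

Rigorous methods say less about this last regime. The fractional moment criterion [8,9] bounds $\xi$ only from above, and for the present model it requires $W\gtrsim\sqrt b\,\ln b$. For matrices built from rotation invariant blocks, exponential decay at weak coupling was proved in [10], and Yin [11] has recently determined the size of the eigenvectors up to small powers of the block size. In the physics literature, strong localization is described by directed paths [12,13]. That description drops the self-energies and leaves a sum with random signs. We know of no proof of even the leading term of the above estimate.

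In this letter we prove matching lower and upper bounds which fix $b/\xi$ up to $o(1)$, however slowly $W/\sqrt b$ grows. We compare the exact Green's function with a directed polymer with positive weights, with errors that are uniform in $b$. We then use the result to locate the limits of the formulas in [6].

The ensemble is
$$H_{xy}=\eta_x\delta_{xy}+\zeta_{xy}\qquad(x,y\in\mathbb Z).\tag{1}$$
The $\eta_x$ are independent with density $\rho_0(\eta)=W^{-1}p(\eta/W)$, where $p$ is a fixed bounded density with finite second moment. The energy is $E=E_0W$ with $E_0$ fixed. We assume that $p$ is positive and Lipschitz on $[E_0-2c_0,E_0+2c_0]$ for some $c_0>0$.

The matrix $\zeta$ is independent of $\eta$ and is real symmetric ($\beta=1$) or Hermitian ($\beta=2$). Its elements are independent centered Gaussians, circular off the diagonal for $\beta=2$, with
$$\langle\zeta_{xx}^2\rangle=2\sigma^2/\beta,\qquad\langle|\zeta_{xy}|^2\rangle=\sigma^2f(|x-y|/b)^2\quad(x\ne y).\tag{2}$$
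The fixed profile $f$ is nonincreasing, with $f(0)=1$ and $f(s)=0$ for $s>1$. At the border, $f(s)=(f_*+o(1))(1-s)^\alpha$ as $s\uparrow1$, with $f_*>0$ and $\alpha\ge0$.

Let $g$ be a standard real or complex Gaussian and $\mu_\beta=\langle|g|\rangle$, so that $\mu_1=\sqrt{2/\pi}$ and $\mu_2=\sqrt\pi/2$. Our small parameter is
$$\varepsilon=2\mu_\beta f_*\,\rho_0(E)\,b\sigma,\qquad\ell=\ln(1/\varepsilon).\tag{3}$$
It is a fixed multiple of $b\sigma/W$. For the usual normalization $\sigma\sim b^{-1/2}$, the condition $\varepsilon\ll1$ is regime (i) of [6]. As in that paper, $\xi$ refers to the typical Green's function:
$$\frac1\xi=\gamma=-\lim_{N\to\infty}\frac1N\ln\left|(H_{[0,N]}-E)^{-1}_{0N}\right|.\tag{4}$$

**Theorem.** *Under these assumptions, for $b\ge8$ and sufficiently small $\varepsilon$, the limit (4) exists in probability and is not random. If $\varepsilon\to0$ and $\ell/b\to0$, with no other relation between the parameters, then*
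$$\frac b\xi=\ell+(1+\alpha)\ln\ell-\kappa_\alpha+o(1).\tag{5}$$
*The finite constant $\kappa_\alpha$ depends only on $\alpha$ and is given by (7).*

To define $\kappa_\alpha$, let $L_{i,s}$ be independent copies of the positive stable variable $L$ with $\langle e^{-tL}\rangle=e^{-\sqrt{\pi t}}$. For $0<\delta<1$ put $q(r)=\delta^{2+2\alpha}(r+1)^{2\alpha}e^{-2\delta r}$ and, summing over integers,
$$\mathcal Z_n(s)=\sum_{0=s_0\le s_1\le\dots\le s_n=s}\ \prod_{i=1}^nq(s_i-s_{i-1})L_{i,s_i},\qquad\mathcal Z_n=\sum_{s\ge0}\mathcal Z_n(s).\tag{6}$$
We shall show that the following limits exist:
$$\kappa(\delta)=\lim_{n\to\infty}\frac{\langle\ln\mathcal Z_n\rangle}{2n},\qquad\kappa_\alpha=\lim_{\delta\to0}\kappa(\delta).\tag{7}$$

The second term of (5) has a simple interpretation. A hop that falls short of the full length $b$ by $r$ sites loses a factor $e^{-r/\xi}$, so only the last $b/\ell$ sites within reach compete. The smallest energy denominator among them is of order $\ell W/b$ rather than $W/b$, and their couplings are reduced by $\ell^{-\alpha}$.

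The proof has four steps. We derive resolvent bounds that are uniform in $b$, Eq. (13). We reduce the problem to a sample of finite length, Eq. (20). We enclose this sample between two polymers, Eq. (26). Finally we evaluate the polymers, Eq. (29). The constants $C,c>0$ depend only on $p,E_0,f,\beta$, and in the last two steps also on $\delta$. The determinants and squared norms by which we divide are nontrivial rational functions of $H$, and hence almost surely nonzero.

We begin with the effect of adding one site. For a finite set $\Lambda$ let $G=G^\Lambda=(H_\Lambda-E-i\sigma P)^{-1}$, extended by zero outside $\Lambda$. Here $P$ projects on a set of *absorbing* sites. There are none unless we say so. Let $\zeta_m$ be column $m$ of $\zeta$ with its diagonal element set to zero, and let $\mathbf e_m$ be the unit vector at $m$. For $m\notin\Lambda$, block inversion gives
$$G^{\Lambda\cup\{m\}}=G+\frac{(\mathbf e_m-G\zeta_m)(\mathbf e_m^\dagger-\zeta_m^\dagger G)}{\eta_m-z_m},\qquad z_m=E+i\sigma P_{mm}-\zeta_{mm}+\zeta_m^\dagger G\zeta_m.\tag{8}$$

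Summing $b$ such increments in absolute value would cost a factor $\ln b$. The next two inequalities avoid this by using the sign of the denominator. Put $\chi(z)=1$ if $|z-E|>c_0W$ and $\chi(z)=0$ otherwise. For complex $z,z'$, with $\Delta=|z-z'|$ and $s=\pm\frac12$, we claim that
$$\left\langle\left|\frac{\eta-z'}{\eta-z}\right|^s\right\rangle_\eta\le1+C\frac\Delta W+C\chi(z)\Big(\frac\Delta W\Big)^{1/2}.\tag{9}$$

The integrand is at most $1+(\Delta/|\eta-z|)^{1/2}+(\Delta/|\eta-z'|)^{1/2}$. This settles the case $\chi=1$. It also shows that the region $|\eta-\mathrm{Re}\,z|\le2\Delta$ contributes at most $C\Delta/W$. Outside this region the integrand equals
$$1+s\,\mathrm{Re}\frac{z-z'}{\eta-z}+O\Big(\frac{\Delta^2}{|\eta-z|^2}\Big),$$
and the last term contributes $O(\Delta/W)$. For $\chi=0$ the integral of $\rho_0(\eta)/(\eta-z)$ over the outer region is $O(1/W)$. For the imaginary part this follows from the boundedness of $p$. For the real part, the kernel is odd about $\mathrm{Re}\,z$, and $\rho_0$ has Lipschitz constant $C/W^2$ within $c_0W$ of that point. This proves (9).

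Now let $X_n=\sum_{k\le n}a_k/(\eta_k-z_k)$, with vectors $a_k$ in a Hilbert space. Suppose that $\eta_k$ is independent of the collection formed by $a_k$, $z_k$ and all earlier variables. Suppose also that $\sum_k\mathrm{Prob}(a_k\ne0,\ \chi(z_k)=1)\le C$. Then
$$\mathrm{Prob}\Big(\max_n\|X_n\|\ge t\Big)\le C\Big(\frac1{tW}\sum_k\langle\|a_k\|\rangle\Big)^{1/2}.\tag{10}$$

To see this, decompose a vector $a$ parallel and perpendicular to a vector $y$. This gives
$$\Big\|y+\frac a{\eta-z}\Big\|=\|y\|\,\Big|\frac{\eta-z'}{\eta-z}\Big|\qquad\text{with}\quad|z'-z|\le\frac{2\|a\|}{\|y\|}.$$
Take $y_n=(1,X_n/t)$, stopped when $\|X_n\|\ge t$, and put $d_k=\|a_k\|/(tW)$. Since $\|y_n\|\ge1$, (9) shows that step $k$ raises $\langle\|y\|^{1/2}\rangle$ by at most $C\langle d_k+\chi(z_k)d_k^{1/2}\rangle$. With $d=\sum_k\langle d_k\rangle$, the Cauchy–Schwarz inequality bounds the total by $C(d+d^{1/2})$. On stopping, $\|y\|^{1/2}\ge2^{1/4}$. This proves (10), which is trivial for $d\ge1$.

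Absorption ensures the hypothesis on $\chi$. Suppose that all sites of $\Lambda$ within distance $b$ of $m$ absorb. Since $\|PGP\|\le1/\sigma$, we have $|z_m-E|\le\sigma+|\zeta_{mm}|+\|\zeta_m\|^2/\sigma$. The vector $\zeta_m$ has at most $2b$ nonzero Gaussian components, and $W/\sigma\gg b$. Hence, whatever $H_\Lambda$ is,
$$\mathrm{Prob}(\chi(z_m)=1)\le Ce^{-cW/\sigma}.\tag{11}$$

Call a random variable $R\ge0$ *tame* if $\mathrm{Prob}(R>t)\le Ct^{-c}$ for all $t\ge1$. Sums and products of a bounded number of tame variables are tame.

Let $P$ project on at most $4b$ sites of $\Lambda$, and let $M=PG^\Lambda P$ be computed without absorption. An absorption of strength $\omega$ on these sites turns $M$ into $\widetilde M=(1-i\omega M)^{-1}M$. Averaging each diagonal element over its own $\eta_x$, as in Wegner's estimate [14], we find
$$\left\langle\mathrm{tr}\frac{\omega^2M^2}{1+\omega^2M^2}\right\rangle=\omega^2\langle\|\widetilde M\|_{HS}^2\rangle=\omega\langle\mathrm{Im\,tr}\,\widetilde M\rangle\le C\frac{\omega b}W.\tag{12}$$
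Let $P_m$ project on $[m-b,m+b]$. We claim that without absorption, uniformly in $\Lambda$ and $m\notin\Lambda$,
$$\sigma\|M\|_{HS},\qquad\|P_mG^\Lambda\zeta_m\|,\qquad|z_m-E|/\sigma\qquad\text{are tame.}\tag{13}$$

The trace on the left of (12) is at least $\frac12$ when $\omega\|M\|_{HS}\ge1$. The choice $\omega=\sigma/t$ therefore gives the first claim. The second follows by averaging over $\zeta_m$.

For the third, let $P$ project on the sites of $\Lambda$ within distance $2b$ of $m$, and put $D=\mathrm{diag}\,f(|x-m|/b)^2$. At fixed $G$, the form $\zeta_m^\dagger G\zeta_m$ has mean $\sigma^2\mathrm{tr}DM$ and variance at most $2\sigma^4\|M\|^2_{HS}$. For $\omega=\sigma$ we have $|\mathrm{tr}D(M-\widetilde M)|\le\sigma\|M\|_{HS}^2$. So it remains to show that $\sigma|\mathrm{tr}D\widetilde M|$ is tame.

Remove the sites within distance $b$ of $m$ from the absorbing system, and put them back one at a time. By (8), $\mathrm{tr}D\widetilde M$ is a sum $X_n$ with $a_k=D_{kk}+\zeta_k^\dagger GDG\zeta_k$, where $G$ is the current resolvent. By (12), $\langle|a_k|\rangle\le1+\sigma^2\langle\|PGP\|_{HS}^2\rangle\le C$. Equations (10) and (11) complete the proof of (13).

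We turn to the second step, the reduction to a finite sample. Write $A\lesssim B$ if $\langle(\ln_+(A/B))^2\rangle\le C\ell^2$, and $A\approx B$ if this holds in both directions.

For $x\notin\Lambda$, the vector $\psi^\Lambda=\mathbf e_x-G^\Lambda\zeta_x$ is the wave emitted into $\Lambda$ by a unit amplitude at $x$. Put $\|\psi\|_m^2=\sum_yf(|y-m|/b)^2|\psi(y)|^2$, and let $\|\psi\|_I$ be the Euclidean norm on an interval $I$. By (8),
$$\psi^{\Lambda\cup\{m\}}=\psi^\Lambda+u\,(\mathbf e_m-G^\Lambda\zeta_m),\qquad u=-\frac{\zeta_m^\dagger\psi^\Lambda}{\eta_m-z_m}=-\frac{\sigma g\,\|\psi^\Lambda\|_m}{\eta_m-z_m}.\tag{14}$$
Here $g$ is a standard Gaussian independent of $H_{\Lambda\cup\{x\}}$, and $u$ is the new amplitude at $m$.

Let $y-x>b$ and $\psi=\psi^{(x,y)}$. Any site $m$ of the open interval $(x,y)$ can be regarded as the last one added. Thus (13) and (14) give
$$\|\psi\|_m\le(1+|\eta_m-E|/\sigma)\,R_m\,|\psi(m)|,$$
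where $R_m$ is tame and independent of $\eta_m$.

In an interval $I\subset(x,y)$, let $m_*$ minimize $|\eta_m-E|$. Then $|I|\,|\eta_{m_*}-E|/W$ is tame. Indeed, its tail is at most $e^{-c\sqrt t}$ for $t\le|I|^2$, and at most $C/t$ beyond that, by the second moment of $p$. A union bound gives
$$\mathrm{Prob}(R_{m_*}>t)\le Cv^{-c}+Cvt^{-c}\qquad\text{for every }v\ge1,$$
so $R_{m_*}$ is tame too. Since $W/(b\sigma)\le C/\varepsilon$, we obtain the Harnack inequality
$$\|\psi\|_{m_*}\lesssim|\psi(m_*)|\qquad\text{if }|I|\ge\lfloor b/4\rfloor.\tag{15}$$

Because $f(\frac12)>0$, the norm on an interval of $\lfloor b/4\rfloor$ sites controls the norm on the adjacent intervals of that size. Chaining these bounds, we get $\|\psi\|_I\approx\|\psi\|_{I'}$ for any two intervals of at least this size within a stretch of length $Cb$. Next to the source we have $\|\psi\|_I\approx1$, by (13), (15) and $\psi(x)=1$. It follows that the transmission amplitude satisfies
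$$\begin{gathered}T(x,y):=\sigma^{-1}|\zeta_y^\dagger G^{(x,y)}\zeta_x|=|g|\,\|\psi\|_y\approx\|\psi\|_{[y-b,y)},\\ \langle\ln^2T(x,y)\rangle^{1/2}\le C\ell\,(y-x)/b.\end{gathered}\tag{16}$$

We now show that $T$ is nearly multiplicative. If $y'=y+b-1$, $y-x>b$ and $x'-y'>b$, then
$$T(x,x')\approx T(x,y)\,T(y',x'),\tag{17}$$
with constants independent of the two lengths.

Let the sites of $Q=[y-b,y'+b]$ absorb. Start from the two uncoupled pieces $(x,y)$ and $(y',x')$, and add the $b$ sites of $[y,y']$ one at a time. Call the resolvents $G_0,\dots,G_b$, and put
$$F_k=\mathrm{Im}\,\zeta_x^\dagger G_k\zeta_x=\sigma\|PG_k\zeta_x\|^2=\sigma\|PG_k^\dagger\zeta_x\|^2.\tag{18}$$
Define $F_k'$ in the same way with $x'$ in place of $x$. If step $k$ adds the site $m$, then (8) gives
$$\frac{F_k}{F_{k-1}}=1+\mathrm{Im}\frac v{\eta_m-z_m},\qquad v=\frac{(\zeta_x^\dagger G_{k-1}\zeta_m)(\zeta_m^\dagger G_{k-1}\zeta_x)}{F_{k-1}}.$$
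All neighbors of $m$ lie in $Q$, so by (18) the average of $|v|$ over $\zeta_m$ is at most $\sigma$.

The ratio $F_k/F_{k-1}$ is nonnegative for all real $\eta_m$. Completing the square, we write it as $|\eta_m-z'|^2/|\eta_m-z_m|^2$ with
$$\mathrm{Re}\,z'=\mathrm{Re}\,z_m-\tfrac12\mathrm{Im}\,v,\qquad\mathrm{Im}\,z'=\big[(\mathrm{Im}\,z_m+\tfrac12\mathrm{Re}\,v)^2-\tfrac14|v|^2\big]^{1/2}.$$
Thus $|z'-z_m|\le2|v|$. By (9) and (11), the conditional averages of $(F_k/F_{k-1})^{\pm1/4}$ are at most $1+C\sigma/W$. Since $b\sigma/W\le C$, the maximal inequality for supermartingales shows that $\max_k(F_k/F_0)^{\pm1}$ are tame. The same holds for $F'$.

Absorption multiplies the vector $PG\zeta_x$ by $(1-i\sigma M)^{-1}$. By (13), this reduces its norm by a tame factor at most. Let $\psi,\psi'$ be the waves emitted into $(x,x')$ from $x$ and $x'$, without absorption. Using (16), we find
$$T(x,y)\approx(F_0/\sigma)^{1/2}\approx(F_b/\sigma)^{1/2}\approx\|\psi\|_Q,\tag{19}$$
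and likewise for $T(y',x')$, $F'$ and $\psi'$.

For the upper bound in (17), the resolvent identity gives
$$\sigma T(x,x')\le|\zeta_{x'}^\dagger G_b\zeta_x|+\sigma\|\psi\|_Q\|\psi'\|_Q.$$
Since $\zeta_{x'}^\dagger G_0\zeta_x=0$, the first term is the modulus of a sum $X_b$. The conditional mean of $|a_k|$ in this sum is at most $\sigma(F_{k-1}F'_{k-1})^{1/2}$. Stop the sum when $F$ or $F'$ exceeds $t$ times its initial value, and apply (10) conditionally with threshold $t^2(F_0F_0')^{1/2}$. This bounds the first term by a tame multiple of $(F_0F_0')^{1/2}$. Now (19) gives the upper bound.

For the lower bound, take $m=m_*$ for the interval $[y,y']$. This choice depends only on $\eta$. The quantity $\zeta_{x'}^\dagger G^{(x,x')}\zeta_x$ is a fractional linear function of $\zeta_{mm}$, and its derivative has modulus $|\psi(m)\psi'(m)|$. Its logarithmic derivative is a sum of at most two terms $\pm1/(\zeta_{mm}-z)$, with $z$ independent of $\zeta_{mm}$. The density of $\zeta_{mm}$ is at most $1/\sigma$, so $|\psi(m)\psi'(m)|/T(x,x')$ is tame. By (15), $T(x,x')\gtrsim\|\psi\|_Q\|\psi'\|_Q$, and (17) follows from (19).

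By (17), the mean of $\ln T(0,n-b+1)$ is additive in $n\ge2b$ up to an error $C\ell$. Fekete's lemma and (16) then provide a number $\gamma$ with
$$|\langle\ln T(0,N)\rangle+\gamma N|\le C\ell\qquad(N>b).\tag{20}$$

The two factors on the right of (17) are independent. Hence the standard deviation $s(n)$ of $\ln T(0,n-b+1)$ obeys
$$s(n+n')\le[s(n)^2+s(n')^2]^{1/2}+C\ell.$$
Repeated halving gives $s(n)\le C\ell\sqrt{n/b}$, so $-N^{-1}\ln T(0,N)\to\gamma$ in probability. Adding the sites $N$ and $0$ by (8) shows that the matrix element in (4) has modulus $\sigma T(0,N)/(|\eta_0-z_0|\,|\eta_N-z_N|)$. The logarithms of these denominators are tight as $N\to\infty$, by (13) and the boundedness of $p$. This proves the existence of (4).

In the third step we compare a finite sample with directed polymers. From now on $\delta\in(0,1)$ is fixed, $\varepsilon\to0$ and $\ell/b\to0$. Put
$$h=\lfloor\delta b/\ell\rfloor,\qquad K=\lfloor b/h\rfloor,\qquad J=\lfloor\ell^2\rfloor K,\qquad N=Jh.$$
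Then $h\to\infty$, $K\delta/\ell\to1$ and $N\le\ell^2b$. Cell $j$ is the interval $((j-1)h,jh]$. We call an event *likely* if its probability is at least $1-\varepsilon^c$ for small $\varepsilon$.

Place the source at $0$ and add the sites $1,\dots,N$ in order, without absorption. Now write
$$G_n=G^{[1,n]},\qquad\psi_n=\psi^{[1,n]},\qquad\phi_n=G_{n-1}\zeta_n,\qquad S_n=\|\psi_{n-1}\|_n^2.$$
Equation (14) becomes
$$\psi_n=\psi_{n-1}+u_n(\mathbf e_n-\phi_n),\qquad|u_n|^2=w_nS_n,\qquad w_n=\frac{\sigma^2|g_n|^2}{(\eta_n-z_n)^2},\tag{21}$$
and $T(0,N)^2=|g_N|^2S_N$. Without the terms $\phi_n$ this would be a linear recursion for $S_n$ with positive coefficients. We must show that these terms are negligible.

Let $\nu$ be the first $n$ with $\sigma\|G_n\|_{HS}>\varepsilon^{0.9}$. For $n\le\nu$, conditionally on $H_{[0,n-1]}$, we have
$$\langle\|\phi_n\|^2\rangle\le\varepsilon^{1.8},\qquad\langle|z_n-E|^2\rangle\le Cb\sigma^2,$$
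the latter because $|\zeta_n^\dagger\phi_n|\le\|\zeta_n\|\|\phi_n\|$. The probabilities of the events $\{n\le\nu,\ |z_n-E|>\varepsilon^{1/2}W\}$ therefore sum to at most $C\ell^2\varepsilon$. In particular (10) applies to sums stopped at $\nu$, also conditionally on the past.

Applying (10) to the sum (8) for $G_n$ itself gives $\mathrm{Prob}(\nu\le N)\le C\ell\varepsilon^{0.05}$. By the boundedness of $p$, the event $\{n\le\nu,\ w_n^{1/2}(1+\|\phi_n\|)>1\}$ has probability at most $C\sigma/W$. Hence it is likely that
$$\nu>N,\qquad|z_n-E|\le\varepsilon^{1/2}W,\qquad w_n^{1/2}(1+\|\phi_n\|)\le1\qquad(n\le N).\tag{22}$$

The amplitude scattered back by the sites beyond $\tau$ is $Y_{\tau,n}=\sum_{\tau<k\le n}u_k\phi_k$. We claim that
$$\mathrm{Prob}\Big(\nu>N,\ \max_{n\le N}\|Y_{\tau,n}\|>\varepsilon^{1.8}S_{\tau+1}^{1/2}\ \Big|\ H_{[0,\tau]}\Big)\le C\ell\varepsilon^{0.05}.\tag{23}$$
Stop the sums $Y_{\tau,n}$ and $\psi_n-\psi_\tau$ at $\nu$, and also before the first $k>\tau$ with $S_k>4S_{\tau+1}$. For the stopped $Y$ we have $\langle\|a_k\|\rangle\le2\sigma\varepsilon^{0.9}S_{\tau+1}^{1/2}$, and (10) gives the bound in (23). The monotonicity of $f$ implies
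$$S_{n+1}^{1/2}\le S_{\tau+1}^{1/2}+\|\psi_n-\psi_\tau\|.$$
So (10), applied to $\psi_n-\psi_\tau$, shows that on $\{\nu>N\}$ the second stopping rule acts with probability at most $C\ell\varepsilon^{1/2}$. This proves (23).

Call a site $\tau$ *resonant* if $w_\tau\ge\varepsilon^{2.02}$. This property is determined by $H_{[0,\tau]}$. Since $\mathrm{Prob}(w_\tau>t)\le C\sigma/(W\sqrt t)$, the mean number of resonant sites is at most $C\ell^2\varepsilon^{-0.01}$. By (23), it is likely that
$$\max_{n\le N}\|Y_{\tau,n}\|\le\varepsilon^{1.8}S_{\tau+1}^{1/2}$$
for all resonant $\tau$ and all multiples $\tau$ of $h$. The same tail bound shows that the sum of $w_n$ over all nonresonant sites has mean at most $C\ell^2\varepsilon^{2.01}$. It is therefore likely to be below $\varepsilon^{2.005}$.

Next we replace the $w_n$ by independent variables. For real $z$ let $\Phi_z$ be the distribution function of $|\eta-z|$, and put
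$$\hat d_n=\Phi_E^{-1}\big(\Phi_{z_n}(|\eta_n-z_n|)\big),\qquad\hat w_n=\sigma^2|g_n|^2/\hat d_n^{\,2}.$$
Given the past and row $n$ of $\zeta$, the variable $\hat d_n$ has the law of $|\eta-E|$. Thus all the $g_n$ and $\hat d_n$ are independent. The quantile functions of $\Phi_z$ and $\Phi_E$ differ by at most $|z-E|$. Moreover $\Phi_z(t)=2\rho_0(E)t\,[1+O(\varepsilon^{1/4})]$ when $t$ and $|z-E|$ are at most $2\varepsilon^{1/4}W$. We use the first fact if $|\eta_n-z_n|\ge\varepsilon^{1/4}W$ and the second otherwise. On the event (22) this gives $w_n=\hat w_n[1+O(\varepsilon^{1/4})]$.

Let $\omega_j$ and $\hat\omega_j$ be the sums of $w_n$ and $\hat w_n$ over cell $j$, and write
$$\hat\omega_j=\Big(\frac{\varepsilon h}{f_*b}\Big)^2\hat L_j.\tag{24}$$
The variable $W^2\hat w_n/\sigma^2$ has a fixed law, with tail asymptotic to $2\mu_\beta p(E_0)t^{-1/2}$. We use the stable limit theorem [15]: a sum of $h$ independent copies of a positive variable with tail asymptotic to $t^{-1/2}$, divided by $h^2$, converges in law to $L$. Hence $\hat L_j\to L$ in law.

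Uniformly in $h$, truncation gives $\mathrm{Prob}(\hat L_j>t)\le Ct^{-1/2}$. Keeping only the site with the smallest $\hat d_n$ shows that $1/\hat L_j$ is tame. So it is likely that $\varepsilon^{2.001}\le\omega_j\le\varepsilon$ for all $j\le J$. We now work on the intersection of the likely events listed so far.

Put $K_+=K+1$ and $K_-=K-2$, and define
$$A_k^+=f\Big(\frac{k-1}{K+1}\Big)^2\quad(1\le k\le K_+),\qquad A_k^-=f\Big(\frac{k+1}K\Big)^2\quad(1\le k\le K_-),$$
with $A^\pm_k=0$ otherwise. For two sites that are $k\ge1$ cells apart, $f^2$ lies between $A_k^-$ and $A_k^+$. The nonzero $A^\pm_k$ are at least $cK^{-2\alpha}$.

Let $S_j^+$ and $S_j^-$ be the largest and smallest $S_n$ in cell $j$. We claim that
$$S_j^+\le(1+\varepsilon^c)\sum_{k=1}^jA_k^+\omega_{j-k}S^+_{j-k},\qquad S_j^-\ge(1-\varepsilon^c)\sum_{k=1}^jA_k^-\omega_{j-k}S^-_{j-k},\tag{25}$$
where $\omega_0S_0^\pm:=1$ represents the source.

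For the first inequality, call its sum $\Sigma$ and take $\tau=\max(0,(j-K_+-1)h)$. If $n$ lies in cell $j$, then only the source and the sites $\tau<x<n$ can contribute to $S_n$. On these sites $\psi_{n-1}(x)=u_x-Y_{\tau,n-1}(x)$. Therefore
$$(S_j^+)^{1/2}\le(\omega_jS_j^++\Sigma)^{1/2}+\varepsilon^{1.8}S_{\tau+1}^{1/2}.$$
The term $k=\min(j,K_+)$ of $\Sigma$ shows that $S_{\tau+1}\le CK^{2\alpha}\varepsilon^{-2.001}\Sigma$. Together with $\omega_j\le\varepsilon$, this gives the first inequality.

For the second, let $x<n$ be resonant. By (21) and (22),
$$S_{x+1}^{1/2}\le2S_x^{1/2}\le2\varepsilon^{-1.01}|u_x|.$$
Hence $|\psi_{n-1}(x)|=|u_x-Y_{x,n-1}(x)|\ge(1-2\varepsilon^{0.79})|u_x|$. The resonant sites carry at least a fraction $1-\varepsilon^{0.004}$ of each cell weight. Keeping only these sites and the source in $S_n$ proves the second inequality.

Iterating (25) produces the partition functions
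$$Z^\pm(i,j)=\sum_{n\ge1}\ \sum_{i=i_0<\dots<i_n=j}\ \prod_{l=1}^nA^\pm_{i_l-i_{l-1}}\hat\omega_{i_l}.$$
Since $J\varepsilon^c\to0$, it is likely that $\frac12Z^-(0,J)\le\hat\omega_JS_N\le2Z^+(0,J)$.

The logarithms of these three quantities have second moments bounded by a power of $\ell$. For $S_N$ this follows from (16). For the polymers it follows from $|\ln Z^\pm(0,J)|\le\sum_{j\le J}(|\ln\hat\omega_j|+C\ln K)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to their averages. With $\langle\ln\hat\omega_J\rangle=O(\ell)$ and (20), we arrive at
$$\langle\ln Z^-(0,J)\rangle-C\ell\le-2\gamma N\le\langle\ln Z^+(0,J)\rangle+C\ell.\tag{26}$$

In the last step we evaluate both sides of (26). We first need some properties of the polymer (6). The use of fractional moments of blocks, combined with martingale concentration, is familiar from polymer theory [16].

For $0<\theta\le\frac14$, subadditivity of $t^\theta$ gives $\langle\mathcal Z_n^\theta\rangle\le(\langle L^\theta\rangle\sum_rq(r)^\theta)^n$. Splitting the paths after $n$ steps and using Jensen's inequality shows that $\langle\ln\mathcal Z_n\rangle$ is superadditive. Hence $\kappa=\kappa(\delta)$ exists and is finite.

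As a function of the weights in layer $i$, the partition function has the form $\mathcal Z_n=\sum_sc_sL_{i,s}$. By stability, this has the law of $(\sum_s\sqrt{c_s})^2L$. So whatever the other layers are, $\ln\mathcal Z_n$ minus its average over layer $i$ has the law of $\ln L-\langle\ln L\rangle$.

Reveal the layers successively. By Jensen's inequality, each martingale difference of $\ln\mathcal Z_n$ has a conditional exponential moment at most $\langle e^{\theta(\ln L-\langle\ln L\rangle)}\rangle\le e^{C_0\theta^2}$, with an absolute constant $C_0$. Fix $\theta=\min(\frac14,\delta/C_0)$. Then $\langle\mathcal Z_n^\theta\rangle\le e^{\theta n(2\kappa+\delta)}$. We use this bound for $s\le n^2$, and subadditivity path by path for $s>n^2$. For all large $n$ we obtain
$$\sum_s\langle\mathcal Z_n(s)^\theta\rangle\le(n^2+1)e^{\theta n(2\kappa+\delta)}+C^ne^{-\theta\delta n^2}<\tfrac12e^{2\theta n(\kappa+\delta)}.\tag{27}$$
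Fix such an $n$, and then $s_0$, so large that also
$$\Big\langle\ln\sum_{s\le s_0}\mathcal Z_n(s)\Big\rangle>2n(\kappa-\delta).$$

Now define $\lambda_\pm$ by
$$\lambda_\pm K_\pm=\ell+(1+\alpha)\ln\ell-\kappa\mp\delta,\tag{28}$$
so that $\lambda_\pm\to\delta$. In $Z^\pm$, give each hop of length $k$ the extra factor $e^{2\lambda_\pm k}$. By (24), a hop of length $K_\pm-r$ onto cell $j$ then has weight $e^{-2(\kappa\pm\delta)}\hat q(r)\hat L_j$, where
$$\hat q(r)=\ell^{2+2\alpha}\Big(\frac h{f_*b}\Big)^2A^\pm_{K_\pm-r}\,e^{-2\lambda_\pm r}.$$
The behavior of $f$ at the border gives $\hat q(r)\to q(r)$ for each $r$, and $\hat q(r)\le Ce^{-\delta r}$.

Let $V^\pm(s)$ be the total weight of the paths with $n$ hops from $0$ to $nK_\pm-s$. The $l$-th hop of such a path ends in $[lK_\pm-s,lK_\pm]$. For bounded $s$ and large $K$, these ranges are disjoint. Therefore the $V^\pm(s)$ converge jointly in law to $e^{-2n(\kappa\pm\delta)}\mathcal Z_n(s)$.

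The tail bounds after (24) make the powers $V^\pm(s)^\theta$ and the logarithm of $\sum_{s\le s_0}V^-(s)$ uniformly integrable. We also have the summable bound $\langle V^+(s)^\theta\rangle\le C(s+1)^ne^{-\theta\delta s}$. So eventually
$$\sum_s\langle V^+(s)^\theta\rangle\le\tfrac12,\qquad\Big\langle\ln\sum_{s\le s_0}V^-(s)\Big\rangle\ge0.$$

For the upper bound, cut each path of $Z^+(0,J)$ into groups of $n$ hops and a remainder of fewer than $n$ hops. Once the endpoints of the groups are fixed, different groups use disjoint sets of cells. Subadditivity and independence give
$$\big\langle\big(e^{2\lambda_+J}Z^+(0,J)\big)^\theta\big\rangle\le C\sum_{l\ge0}2^{-l}.$$
By Jensen's inequality, $\langle\ln Z^+(0,J)\rangle\le-2\lambda_+J+C$.

For the lower bound, keep only hops of length at least $K_-/3$. Let $\Psi(i)$ be the mean logarithm of $e^{2\lambda_-(J-i)}Z^-(i,J)$ with this restriction. If $K_-\le J-i\le(n+1)K_-$, a single path of $\lceil(J-i)/K_-\rceil$ nearly equal hops gives $\Psi(i)\ge-C\ell$.

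If $J-i$ is larger, require the first $n$ hops to end at $i'=i+nK_--s$ with $s\le s_0$. These hops use only cells up to $i+nK_-$. All continuations use only cells beyond that point, since $K_-/3>s_0$. Independence and Jensen's inequality therefore give
$$\Psi(i)\ge\Big\langle\ln\sum_{s\le s_0}V^-(s)\Big\rangle+\min_{i'}\Psi(i')\ge\min_{i'}\Psi(i').$$
By induction $\Psi(0)\ge-C\ell$, so $\langle\ln Z^-(0,J)\rangle\ge-2\lambda_-J-C\ell$.

Inserting both bounds into (26) yields $\lambda_+J-C\ell\le\gamma N\le\lambda_-J+C\ell$. Multiply by $b/N$ and use $K\le b/h<K+1$. With (28), we find
$$\limsup\big|\gamma b-\ell-(1+\alpha)\ln\ell+\kappa(\delta)\big|\le4\delta.\tag{29}$$
Since $\gamma$ does not depend on $\delta$, this implies $|\kappa(\delta)-\kappa(\delta')|\le4(\delta+\delta')$. Hence the second limit in (7) exists, and letting $\delta\to0$ gives (5). The theorem is proved. ∎

Superadditivity also gives $\kappa(\delta)\ge\frac12\langle\ln\mathcal Z_1\rangle$. With Euler's constant $\gamma_E$, this yields $\kappa_\alpha\ge\ln\Gamma(1+\alpha)+\frac12(\ln\pi+\gamma_E)$, and in particular $\kappa_0>0.86$.

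We now specialize to Shepelyansky's parameters as used in [6]. There $\rho_0$ is uniform on $[-W,W]$, $f=1$ on $[0,1]$, and $\sigma^2=1/[3(2b+1)]$. For fixed $|E|/W<1$, $W^2/b\to\infty$ and $\ln W=o(b)$, Eq. (5) reads
$$\frac{2b}\xi=\ln\frac{W^2}b+2\ln\ln\frac{W^2}b-2\kappa_0+o(1)+\begin{cases}\ln(3\pi/4),&\beta=1,\\ \ln(6/\pi),&\beta=2.\end{cases}\tag{30}$$
The first term is the estimate of [4,6]. That estimate is thus asymptotically correct, but its relative error decays only as $\ln\ln(W^2/b)/\ln(W^2/b)$.

The $\sigma$ model result of [6] is $\xi\simeq\pi^2b^2/(18W^2)$. Because the error in (5) is uniform, we may take $W=w\sqrt b$ with a large fixed $w$ and let $b\to\infty$. The true length is then of order $b/\ln w$, which exceeds the $\sigma$ model value by a factor of order $w^2/\ln w$. The condition $W\ll\sqrt b$ of [6] therefore cannot be weakened to $W=O(\sqrt b)$.

The dependence on the profile changes as well. In [6] the profile enters only through the zeroth and second moments $B_0$ and $B_2$ of the variances. By contrast, all three terms of (5) are fixed by the elements at the border of the band. Attach a weak flat tail to a box profile, and adjust $\sigma$ and the width of the box so that $B_0$ and $B_2$ stay asymptotically the same. This multiplies the range by an arbitrarily large constant and changes $\ell$ by $O(1)$. By (5), $\xi$ is asymptotically multiplied by the same constant. So no formula in terms of $\rho_0$, $B_0$ and $B_2$ alone can describe the perturbative regime.

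The $\sigma$ model predicts that $\xi$ doubles when time reversal symmetry is broken. Under the assumptions of the theorem, the ratio of the two lengths tends to one instead. Since $\kappa_\alpha$ does not depend on $\beta$, the remaining effect can be given exactly:
$$\frac b{\xi_{\beta=1}}-\frac b{\xi_{\beta=2}}\longrightarrow\ln\frac{\mu_2}{\mu_1}=\frac12\ln\frac{\pi^2}8\simeq0.105.\tag{31}$$
This number is independent of $p$, $E_0$ and $f$.

Some upper restriction on $W$ is necessary. For the box profile and $8\le b\le\ell$, the derivation of (26) applies with $h=1$ and the exact kernels $A_k^\pm=1$ for $k\le K_\pm=b$. The single path made of hops of length $b$ then gives $b/\xi\le\ell+\ln b+C$. Hence (5) fails when $b\ll\ell$.

To conclude, we have determined $b/\xi$ up to $o(1)$ for Gaussian RBM with PB and a monotone profile of finite range with a power law border, in the regime $W\gg\sqrt b$, $\ln W\ll b$. Two facts made this possible. Gaussian couplings turn the interference of forward paths into the positive recursion (25), and the inequality (10) controls the self-energies without a factor $\ln b$. We have not evaluated $\kappa_\alpha$ in closed form, and the crossover at moderate values of $W/\sqrt b$ lies outside our result.

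---

[1] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. Lett. **67**, 2405 (1991).

[2] H.-T. Yau and J. Yin, arXiv:2501.01718; L. Erdős and V. Riabov, *The zigzag strategy for random band matrices*, preprint (2025).

[3] R. Drogin, arXiv:2508.05802.

[4] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994).

[5] Ph. Jacquod and D. L. Shepelyansky, cond-mat/9506123.

[6] K. Frahm and A. Müller-Groeling, cond-mat/9507057. Our $W$ is their $W_b$.

[7] Y. V. Fyodorov and A. D. Mirlin, cond-mat/9507043.

[8] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[9] J. Schenker, arXiv:1305.6987.

[10] R. Peled, J. Schenker, M. Shamis and S. Sodin, *On the Wegner orbital model*, Int. Math. Res. Not. (2019).

[11] J. Yin, arXiv:2611.09776.

[12] V. L. Nguyen, B. Z. Spivak and B. I. Shklovskii, JETP Lett. **41**, 42 (1985); E. Medina and M. Kardar, Phys. Rev. B **46**, 9984 (1992).

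[13] F. Pietracaprina, V. Ros and A. Scardicchio, arXiv:1508.05097.

[14] F. Wegner, Z. Phys. B **44**, 9 (1981).

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XIII.6.

[16] F. Comets and V. Vargas, ALEA **2**, 267 (2006); Q. Liu and F. Watbled, Stochastic Process. Appl. **119**, 3101 (2009).
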